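\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Thomas' Conjecture in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A circuit of a dynamical system is a closed chain of variables, each acting on the next, and it carries a sign. According to a conjecture of R. Thomas, several isolated steady states can coexist only if some circuit is positive. A theorem of Katz states that, under either of two further sign conditions, a planar system with no positive circuits and with an isolated zero has no other zero. We give a short proof by elementary calculus which needs neither condition. It uses no univalence theorem and no degree theory, and it has no cases.
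\end{abstract}

\section{Introduction}
The view that differentiated cells are distinct steady states of a single regulatory system goes back to Delbrück (\cite{Del}). Thomas (\cite{Tho}) conjectured that such a system must contain a positive circuit. For differential equations this was first proved in special cases (\cite{CD, Gou, PMO, Sno}), and then by Soulé (\cite{Sou}) in every dimension for nondegenerate zeros. Soulé replaces the vector field $F(z)$ by $F(z)-\epsilon z$, shows that the new field is injective by the theorem of Gale and Nikaido (\cite{GN}), and returns to $F$ by means of the topological degree. Recently Katz (\cite{Kat}) studied planar systems whose zeros may be degenerate. His Theorem 1 asserts that an isolated zero is unique under either of two additional sign conditions, and it rests on four lemmas about the zero sets of the components of $F$. The additional conditions can be removed by combining the Gale--Nikaido theorem with the results of Gowda and Sznajder (\cite{GS}) on limits of injective maps, which again depend on degree theory. Our contribution is therefore the proof rather than the statement.

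We keep the perturbation used in \cite{GN, Sou}, but we solve the perturbed equations directly, one variable at a time. A single derivative shows that the perturbed field is onto as well as injective, with a continuous inverse. Two zeros of $F$ are then joined by a path of approximate zeros, and the intermediate value theorem takes the place of the degree. Both steps have classical origins. The elimination in Lemma \ref{solve} is a special case of the global inversion theorem of Fujisawa and Kuh (\cite{FK}). Lemma \ref{circle} adapts the familiar argument that a uniform limit of homeomorphisms of a compact manifold has connected fibers. We prove both lemmas in full.

The whole proof is in Section \ref{unique}. Section \ref{fixed} is an independent supplement, which recovers the results of \cite{Kat} on the stability of degenerate zeros.

\section{Which Circuits Occur in the Plane?}
Let $(a_{ij})$ be the Jacobian matrix of a vector field at a given point. A circuit at this point is a cyclic list of distinct indices $i_1,\dots,i_k$ for which the product
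\begin{equation}
a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ki_1}
\end{equation}
is not zero, and the sign of the circuit is the sign of this product. With two variables there are only three such products: $a_{11}$, $a_{22}$ and $a_{12}a_{21}$.

\section{Problem Description}
Let $F=(f,g)$ be a vector field of class $C^1$ on $\mathbb{R}^2$, and consider
\begin{equation}\label{sys}
\frac{dx}{dt}=f(x,y),\qquad \frac{dy}{dt}=g(x,y).
\end{equation}
The system has no positive circuits exactly when, at every point,
\begin{equation}\label{sign}
f_x\le 0,\qquad g_y\le 0,\qquad f_y\,g_x\le 0.
\end{equation}
The problem is to show that if $F$ has an isolated zero, then it has no other zero, isolated or not. In \cite[Theorem 1]{Kat} it is also assumed that $F$ vanishes on no open set, and that either each of $f,g$ keeps one sign or $f_y$ keeps one sign. We assume only \eqref{sign}.

We write $z=(x,y)$, and $|z|$ is the Euclidean norm. We use the following fact from calculus twice.
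\begin{quote}
$(*)$ Let $w(s,\lambda)$ be a real $C^1$ function on $\mathbb{R}\times\mathbb{R}^2$ with $w_s\le-\epsilon$ for a constant $\epsilon>0$. Then for each $\lambda$ the equation $w(s,\lambda)=0$ has exactly one root $s$, and this root is a $C^1$ function of $\lambda$.
\end{quote}
Indeed, $w(\cdot,\lambda)$ decreases strictly from $+\infty$ to $-\infty$, and its root is $C^1$ by the Implicit Function Theorem.

\section{Uniqueness of an Isolated Zero}\label{unique}
We first solve the perturbed equations and then let the perturbation tend to zero.

\begin{lemma}\label{solve}
Let $F$ satisfy \eqref{sign} and let $\epsilon>0$. For every $(p,q)\in\mathbb{R}^2$ the equations
\begin{equation}
f(x,y)-\epsilon x=p,\qquad g(x,y)-\epsilon y=q
\end{equation}
have exactly one solution $(x,y)$, and it depends continuously on $(p,q)$.
\end{lemma}

\begin{proof}
Since $f_x-\epsilon\le-\epsilon$, fact $(*)$ shows that the first equation is equivalent to $x=X(y,p)$ with $X$ of class $C^1$. Differentiating it gives $X_y=f_y/(\epsilon-f_x)$. The second equation becomes $g(X(y,p),y)-\epsilon y=q$. By \eqref{sign}, the derivative of its left side with respect to $y$ is
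\begin{equation}
\frac{f_y\,g_x}{\epsilon-f_x}+g_y-\epsilon\;\le\;-\epsilon .
\end{equation}
By $(*)$ again, it has exactly one root $y$, which is a $C^1$ function of $(p,q)$.
\end{proof}

\begin{lemma}\label{circle}
Let $F$ satisfy \eqref{sign} and let $a,b$ be distinct zeros of $F$. Then $F$ has a zero on every circle $|z-a|=r$ with $0<r<|b-a|$.
\end{lemma}

\begin{proof}
Translate $a$ to the origin and let $\epsilon>0$. For $0\le s\le1$ let $\gamma(s)$ be the solution $z$ of
\begin{equation}\label{path}
F(z)-\epsilon z=-\epsilon s b .
\end{equation}
By Lemma \ref{solve} the path $\gamma$ is continuous, and by uniqueness $\gamma(0)=0$ and $\gamma(1)=b$. Hence some point $z=\gamma(s)$ lies on the circle $|z|=r$. At this point \eqref{path} gives $|F(z)|=\epsilon|z-sb|\le2\epsilon|b|$, so
\begin{equation}
\min_{|z|=r}|F(z)|\le 2\epsilon|b| .
\end{equation}
The minimum is attained and does not depend on $\epsilon$. Therefore it is zero.
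\end{proof}

\begin{theorem}\label{main}
A planar $C^1$ system with no positive circuits and with an isolated zero has no other zero.
\end{theorem}

\begin{proof}
If there were another zero, Lemma \ref{circle} would give zeros arbitrarily close to the isolated one and distinct from it.
\end{proof}

\begin{remark}
The zero must be isolated, as $F=(-x,0)$ shows. On the other hand, the plane may be replaced by any product $I_1\times I_2$ of open intervals, such as the quadrant of positive concentrations. Choose increasing diffeomorphisms $\phi_i:\mathbb{R}\to I_i$ and apply the theorem to $F(\phi_1(x),\phi_2(y))$, which again satisfies \eqref{sign}.
\end{remark}

\section{Fixed Points}\label{fixed}
A second approach to uniqueness in \cite{Kat} passes through the stability of degenerate zeros, which is derived there from normal forms. Theorem \ref{main} does not need these local results, but they too have direct proofs, by Lyapunov functions of standard types. In this section \eqref{sign} holds, the origin is an isolated fixed point of \eqref{sys}, and $J$ is the Jacobian matrix at the origin.

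\subsection{A Simple Zero Eigenvalue}
We call the origin a stable node if it is asymptotically stable and every nonconstant trajectory that tends to it has a limiting polar angle. The next statement is \cite[Theorem 2]{Kat} without its hypothesis on the extrema of $f_y$ and $g_x$. As in the classical treatment of such points (\cite{Per}), we restrict $g$ to the curve $f=0$.

\begin{theorem}
If exactly one eigenvalue of $J$ is zero, then the origin is a stable node.
\end{theorem}

\begin{proof}
The trace of $J$ is not zero, so after exchanging the variables if necessary we have $f_x(0,0)=-\alpha<0$. Both terms of $\det J=f_xg_y+(-f_yg_x)$ are nonnegative, so $f_yg_x=0$ at the origin. Near the origin the set $f=0$ is a $C^1$ curve $x=h(y)$ with $h'=-f_y/f_x$. The function $G(y)=g(h(y),y)$ satisfies $G(0)=0$ and $G'=g_y-f_yg_x/f_x\le0$. Since the fixed point is isolated, $yG(y)<0$ for small $y\ne0$.

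Put $\xi=x-h(y)$. Then $f=A\xi$ and $g=G+B\xi$, where the continuous functions $A$ and $B$ are the averages of $f_x$ and $g_x$ over the segment from $(h(y),y)$ to $(x,y)$. Thus
\begin{equation}
\dot\xi=(A-h'B)\xi-h'G,\qquad \dot y=G+B\xi .
\end{equation}
At the origin $A=-\alpha$ and $h'B=0$. Choose $K>0$ such that $K|h'|<1$ and $|B|<K\alpha$ at the origin: a large $K$ works if $h'=0$ there, and a small $K$ works if $B=0$ there. Near the origin the right derivative of $V=|y|+K|\xi|$ along trajectories satisfies, for some $c>0$,
\begin{equation}
D^+V\le(K|h'|-1)\,|G|+\bigl(K(A-h'B)+|B|\bigr)\,|\xi|\le-c\,(|G|+|\xi|).
\end{equation}
So $V$ is a strict Lyapunov function, and the origin is asymptotically stable.

The polar angle of a nonconstant trajectory tending to the origin satisfies $\dot\theta=Q(\theta)+o(1)$, where $Q$ is the angular velocity of the linear system $\dot z=Jz$. Since $J$ has distinct real eigenvalues, $Q$ has isolated zeros and takes both signs. If $Q(\theta_0)\ne0$, then for large $t$ the levels $\theta_0+2\pi\mathbb{Z}$ can be crossed only in the direction given by the sign of $Q(\theta_0)$. Taking one such $\theta_0$ for each sign shows that $\theta$ is bounded. No such $\theta_0$ can lie strictly between $\liminf\theta$ and $\limsup\theta$, so $\theta$ converges.
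\end{proof}

\subsection{A Double Zero Eigenvalue}
The remaining statement is \cite[Corollary 2]{Kat}. Here stability is meant in the sense of Lyapunov, since $F=(y,-x^3)$ has a center. We use the usual energy function of a damped oscillator.

\begin{theorem}
If $J\ne0$ and both eigenvalues of $J$ are zero, then the origin is stable.
\end{theorem}

\begin{proof}
The trace of $J$ is zero, so by \eqref{sign} its diagonal vanishes and one of its other entries does not. Exchanging the variables and reflecting an axis both preserve \eqref{sign}, so we may assume $f_y(0,0)>0$. Let $S=[-r,r]^2$ be any square so small that $f_y>0$ on $S$ and $S$ contains no other zero. Then $g_x\le0$ on $S$. Hence $yf(0,y)>0$ for $0<|y|\le r$, and $xg(x,0)\le0$ for $|x|\le r$. On $S$ both terms of
\begin{equation}
E(x,y)=\int_0^y f(0,s)\,ds+\int_0^x\bigl(-g(s,0)\bigr)\,ds
\end{equation}
are therefore nonnegative, and $f_x,g_y\le0$ give
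\begin{equation}
\dot E=f(0,y)\bigl[g(x,y)-g(x,0)\bigr]-g(x,0)\bigl[f(x,y)-f(0,y)\bigr]\le0 .
\end{equation}
Suppose that $E=0$ at a point $(x,y)\in\partial S$. Then $y=0$, $x=\pm r$ and $g(x,0)=0$. Hence $f(x,0)\ne0$, and $xf(x,0)<0$ by \eqref{sign}. Thus $F$ points strictly into $S$ on a relatively open neighborhood of this point in $\partial S$. On the rest of $\partial S$, which is compact, $E\ge c$ for some $c>0$. A trajectory that starts in the interior of $S$ with $E<c$ cannot first meet the boundary in either part, so it remains in $S$.
\end{proof}

\end{document}
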